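# Exact Termination of Minimum Mean Cycle Cancelling Is Undecidable for Quadratic Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that it is undecidable whether the minimum mean cycle cancelling method of Ouorou and Mahey [14], run in exact arithmetic with its exact optimality test, stops from a given rational initial flow. This holds on one fixed acyclic network in which every arc has cost $\xi^2$, for any fixed number of commodities, including one. Hence no computable function of the input size bounds the length of the runs that stop. The proof gives the same conclusions for greedy coordinate descent on a fixed positive definite matrix arbitrarily close to the identity. The choice of costs matters: for one commodity with Kleinrock's delay function, the stopping runs on a fixed instance have length at most logarithmic in the initial absolute mean.

**Key words:** Network programming, multicommodity flows, cycle cancelling methods, greedy coordinate descent, undecidability.

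## 1 Introduction

Cancelling a cycle of minimum mean cost is one of the basic ways to improve a flow. For one commodity with linear costs, its behaviour is well understood. Goldberg and Tarjan [8] proved that it stops after a strongly polynomial number of steps, and Radzik and Goldberg [15] gave tight bounds. Smoothed bounds are also known [5]. Karzanov and McCormick [9] carried the method over to separable convex costs, where it converges geometrically. Ouorou and Mahey [14] extended it to several commodities under the name CCM, and asked whether its computations admit a bound polynomial in the size of the input.

With nonlinear costs CCM may run forever, even on three parallel arcs. A complexity bound must therefore concern either a version with a tolerance, or the runs that stop at the exact optimality test. We study the second kind. Such a bound would say that the method either reaches the optimum early or never reaches it.

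We show that there is no such bound, polynomial or otherwise computable, already for electrical flows in a network of unit resistors. For every recursively enumerable set $\mathcal N$ of positive integers, we construct a network with costs $\xi^2$ and rational vectors $x',x''$ such that

$$\text{CCM stops from the flow } x'+2^{-N}x'' \iff N\in\mathcal N .$$

All flows stay strictly positive, and the outcome does not depend on how ties are broken. The optimization problem itself is easy: here it reduces to a linear system, and single commodity quadratic flow problems are solvable in strongly polynomial time in general [17]. Our result gives no lower bound for the version with a tolerance.

The closest earlier results concern the difficulty of predicting optimization algorithms. Disser and Skutella [6] showed that the network simplex and successive shortest path algorithms implicitly solve NP-hard problems. PSPACE-hardness is known for simplex pivoting rules [1, 7] and for online gradient descent [4]. The Ford–Fulkerson method can fail to stop, but only with irrational data [18]. We know of no earlier undecidability result for a cycle cancelling method.

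Undecidability is familiar for general piecewise affine dynamics [3, 16], and we borrow from that literature the encoding of a machine by bounded real numbers. Replacing many nonlinear units by a single unit with delayed feedback is also a known device; see for instance [2]. The interpretation of cycle updates for electrical flows as orthogonal projections appears in [10]. The difficulty in our setting is that the dynamics cannot be chosen freely. Interactions between cycles are symmetric, the algorithm chooses the order of the steps, and every trace of the computation must vanish exactly when the machine halts.

Section 2 recalls the problem and the method. In section 3 we encode a counter machine in a scalar recurrence. Section 4 shows that greedy coordinate descent can follow this recurrence, and section 5 realizes that descent by minimum mean cycles. Section 6 examines the role of the cost functions.

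## 2 The Problem and the Cancelling Cycles Method

We use the notation of [14]. A directed network $G$ has $m$ nodes and $n$ arcs. Each of $K$ commodities sends a given demand from its origin to its destination by a flow $x_k\ge 0$. The problem is to minimize

$$f(x)=\sum_{j=1}^n f_j(\xi_j),\qquad \xi=\sum_{k=1}^K x_k,$$

where the $f_j$ are convex and continuously differentiable. Capacities are enforced by barriers in the $f_j$. The network that we construct is acyclic, so no arc carries more than the total demand. Barriers placed beyond that value have no effect on our runs, and we omit them.

A cycle $\gamma$ has forward arcs $\gamma^+$, backward arcs $\gamma^-$ and signed incidence vector $\Gamma(\gamma)$. It is *$k$-feasible* if $x_{kj}>0$ for all $j\in\gamma^-$. Its cost and the *absolute mean* of commodity $k$ are

$$c(x,\gamma)=\sum_j\Gamma_j(\gamma)f'_j(\xi_j),\qquad 
\lambda_k(x)=\max\Big(0,\ \max_{\gamma\ k\text{-feasible}}\frac{-c(x,\gamma)}{|\gamma|}\Big).$$

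A feasible flow is optimal if and only if all its absolute means vanish [14, Theorem 1].

**Cancelling Cycles Method (CCM)**

1. Start from a feasible flow $x$.
2. Stop if all the absolute means are zero.
3. Take the next commodity $k$ with $\lambda_k(x)>0$ and a $k$-feasible cycle $\gamma$ of minimum mean cost. For $j\in\gamma$, let $\varepsilon_j$ be the least positive solution of
$$\big|f'_j(\xi_j+\varepsilon_j\Gamma_j(\gamma))-f'_j(\xi_j)\big|=\lambda_k(x), \tag{1}$$
or $+\infty$ if there is none. Add $\varepsilon\Gamma(\gamma)$ to $x_k$, where $\varepsilon=\min\big(\min_{j\in\gamma}\varepsilon_j,\ \min_{j\in\gamma^-}x_{kj}\big)$.
4. Return to step 2.

The implementation in [14] adds a line search to step 3. On the runs that we construct, all the $\varepsilon_j$ of a step are equal and (1) already performs an exact line search.

### Example

Send one commodity over three parallel arcs of cost $\xi^2$. A step replaces the largest and the smallest flow by their average. If the median flow differs from the mean flow by $\beta$, then after the step it differs by $-\beta/2$. So CCM stops within one step if $\beta=0$, and never stops otherwise. We shall see that on a larger network no algorithm can separate the two cases.

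## 3 A Recurrence That Simulates a Counter Machine

A *counter machine* has finitely many states and finitely many counters holding nonnegative integers. Each state other than the halting state carries one of three instructions:

- an *idle* instruction only changes the state;
- an *increment* adds one to a counter and changes the state;
- a *test* goes to one state if a given counter is zero, and otherwise subtracts one from it and goes to another state.

Thus a test has two *transitions*, and the other instructions have one. For every recursively enumerable set $\mathcal N$ of positive integers, there is such a machine that halts from the counter values $(N,0,\dots,0)$ exactly when $N\in\mathcal N$ [12].

**Proposition 1** *Let $\mathcal N$ be a recursively enumerable set of positive integers. There are an integer $D\ge3$ and vectors $a,b\in\mathbb Q^D$ with $a_1=a_2=1$ such that the following holds. For each $N\geq1$ there is a sequence $(u_t)_{t\in\mathbb Z}$ in $[0,1]$ whose windows $v_t=(u_{t-1},\dots,u_{t-D})$ satisfy:*

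*(i) for each $t\ge0$, either*
$$a\cdot v_t\ge1\ \text{ and }\ u_t=0,$$
*or*
$$a\cdot v_t=0,\quad u_t=b\cdot v_t\ \text{ and }\ u_{t-1}=u_{t-2}=0;$$

*(ii) if $t\ge0$ and $v_t\ne0$, then one of $u_{t-2},\dots,u_{t-D}$ equals $1$;*

*(iii) $v_t=0$ for some $t\ge0$ if and only if $N\in\mathcal N$;*

*(iv) $u_0=0$ and $v_0=v'+2^{-N}v''$, where $v',v''\in\mathbb Q^D$ do not depend on $N$.*

**Proof.** Take a machine for $\mathcal N$. By inserting idle instructions, we may assume that its first step, numbered $0$, is idle and that every test is immediately preceded by an idle step. Let $T$ be the step that enters the halting state, with $T=\infty$ if there is none.

*A vector recurrence.* We describe step $h\le T$ by the following *cells*, all with values in $[0,1]$:

- $\omega=1$;
- for each transition $\tau$, $\chi_\tau=1$ if the step uses $\tau$, and $\chi_\tau=0$ otherwise;
- for each $\tau$ and each counter $i$, $\psi_{\tau i}=\chi_\tau2^{-\kappa_i}$, where $\kappa_i$ is the value of the counter after the step;
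- for each counter $i$, $\varphi_i=1$ if the counter was zero before the step, and $\varphi_i=0$ otherwise.

For $h>T$ all cells are zero.

Let $Q_q$ be the sum of the $\chi_\tau$ over the transitions entering state $q$, and let $\Psi_i=\sum_\tau\psi_{\tau i}$. For a transition $\tau$ leaving $q$, define

$$
G_\tau=\omega-Q_q+
\begin{cases}
\omega-\varphi_i&\text{if $\tau$ is the zero branch of a test of counter $i$,}\\
\varphi_i&\text{if $\tau$ is the other branch of that test,}\\
0&\text{otherwise.}
\end{cases}
$$

Let $\Delta_{\tau i}\in\{-1,0,1\}$ be the change that $\tau$ makes to counter $i$. We attach two linear forms to each cell:

| cell | guard | value |
|---|---|---|
| $\omega$ | $Q_{\rm halt}$ | $\omega$ |
| $\varphi_i$ | $Q_{\rm halt}+2(\omega-\Psi_i)$ | $\omega$ |
| $\chi_\tau$ | $G_\tau$ | $\omega$ |
| $\psi_{\tau i}$ | $G_\tau$ | $2^{-\Delta_{\tau i}}\Psi_i$ |

Evaluate these forms at a step $h\le T$. Every guard is either $0$ or at least $1$. Since tests follow idle steps, $G_\tau=0$ exactly when $\tau$ is the next transition. At $h=T$ all guards are at least $1$. Hence at step $h+1$ a cell equals its value if its guard is $0$, and equals $0$ otherwise.

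Now take three identical copies of the cells, and let the forms of each copy read the next copy, cyclically. Then no cell reads itself. Number the cells $1,\dots,\nu$, with the three copies of $\omega$ last, and let $z^h\in[0,1]^\nu$ be their vector at step $h$. The guards and values form rational matrices $W$ and $Z$ with zero diagonals. For $0\le h\le T$ and every $i$,

$$
\big[(Wz^h)_i\ge1,\ z_i^{h+1}=0\big]\quad\text{or}\quad\big[(Wz^h)_i=0,\ z_i^{h+1}=(Zz^h)_i\big]. \tag{2}
$$

*A scalar recurrence.* Put $p_i=4^i$, $P=p_\nu$ and $D=5P$. An integer has at most one representation $\sum_i\beta_ip_i$ with all $\beta_i\in\{-1,0,1,2\}$. Set

$$u_{3Ph+p_i}=z_i^h\qquad(h\ge0,\ 1\le i\le\nu),$$

and let all other terms be zero. We verify the assertions for $t\ge2P+1$; shifting the index by $2P+1$ then gives the proposition.

Call a lag $d$ *special* if $d=3P+p_i-p_l$ for some $i,l$. Special lags lie strictly between $2P$ and $4P$. For such a lag put $a_d=W_{il}$ and $b_d=Z_{il}$. This is well defined, because $d$ determines $(i,l)$ unless $i=l$, and both diagonals vanish. For all other lags put $b_d=0$ and

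$$
a_d=\begin{cases}1&d=1,2,\\0&3\le d\le P,\\ 1+\sum_{i,l}|W_{il}|&P<d\le D.\end{cases}
$$

Since $0\le u\le 1$, we have

$$a\cdot v_t\ge1\quad\text{whenever $u_{t-d}=1$ for some non-special $d\in(P,D]$.} \tag{3}$$

Suppose first that $3Ph+2P<t\le3Ph+5P$ with $0\le h\le T$. The three copies of $\omega$ at step $h$ then appear in $v_t$ at lags in $(P,D]$. So $v_t\neq0$ and (ii) holds. For (i) there are two cases.

- Let $t=3P(h+1)+p_i$ for some $i$. Earlier cells of step $h+1$ have lags in $[3,P]$, and cells of steps before $h$ have lags larger than $D$. Hence $a\cdot v_t=(Wz^h)_i$, $b\cdot v_t=(Zz^h)_i$ and $u_{t-1}=u_{t-2}=0$. So (i) follows from (2).
- Otherwise $u_t=0$. Suppose that the copy of $\omega$ numbered $o$ is at a special lag. Then $t-3P(h+1)=p_o+p_i-p_l$, where $l\notin\{o,i\}$ because we are not in the first case. The unique representation of this integer therefore has a positive coefficient at $o$, and its positive coefficients sum to $2$. This cannot happen for all three copies. So (3) gives (i).

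If $T=\infty$, this covers every $t>2P$. Let $T$ be finite. For $3PT+5P<t\le3PT+6P$ we have $u_t=0$, and the term $z^T_\nu=1$ appears at a lag in $(4P,D]$. This lag is not special, so (i) and (ii) hold. For $t>3PT+6P$ we have $v_t=0$ and $u_t=0$. This proves (i)–(iii).

Finally, $u_{2P+1}=0$, and $v_{2P+1}$ contains only the cells of step $0$. As $N\ge1$, each of these is either independent of $N$ or equal to $2^{-N}$. This proves (iv). □

## 4 Greedy Relaxation

In this section and the next, $\|\cdot\|$ denotes the maximum norm of a vector and the maximum absolute row sum of a matrix.

Let $C$ be a symmetric $J\times J$ matrix with zero diagonal and $\|C\|<1$. The *residual* of $e\in\mathbb R^J$ is $r=e-Ce$, which vanishes only when $e=0$. To *relax* coordinate $i$ is to replace $e_i$ by $(Ce)_i$. *Greedy relaxation* repeatedly relaxes a coordinate with largest $|r_i|$, and stops when $e=0$. It is exact coordinate descent on $e^{\top}(I-C)e$ with the Gauss–Southwell rule [13].

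A vector $e\neq0$ is *$\eta$-separated* if there is a set $\mathcal I$ of coordinates such that $C_{il}=0$ for all $i,l\in\mathcal I$, and $|e_i|\le\eta\|e\|$ for all $i\notin\mathcal I$. This property will let us exclude unwanted cycles in section 5.

**Theorem 1** *For every recursively enumerable set $\mathcal N$ of positive integers there is a dimension $J\geq 2$ with the following property. For every $\eta\in(0,1)$ there are a rational symmetric matrix $C$, with zero diagonal and $\|C\|\le\eta$, and vectors $e',e''\in\mathbb Q^J$, such that for all $N\geq1$ every run of greedy relaxation from $e'+2^{-N}e''$ satisfies:*

*(a) it stops if and only if $N\in\mathcal N$, and its length does not depend on how ties are broken;*

*(b) all its nonzero iterates are $\eta$-separated;*

*(c) the norms of its iterates sum to at most $1$.*

The construction stores the window $v_t$ in three blocks of coordinates of decreasing sizes, which forces the greedy rule to relax the blocks in order. The redundancy lets us cancel exactly the backward influence caused by the symmetry of $C$. One further coordinate is either relaxed at the end of a round or, if it is very small, passed over. This is the only branching in the computation.

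**Proof.** Take $D,a,b$ and the sequences of proposition 1. Let $\rho>0$ be a small rational number and put $\theta=\rho^6$. The constants in $O(\cdot)$ depend only on $D,a,b$. In particular, the choice of $\rho$ will not depend on $N$ or $t$. Let $\delta_1,\dots,\delta_D$ be the unit vectors of $\mathbb R^D$.

*Step 1: a change of variable.* Define $g\in\mathbb Q^D$ by

$$g_1=1,\qquad g_D=0,\qquad g_{d-1}=a_d+\theta b_d+\theta g_d\quad(d=D,\dots,3).$$

Put $y_t=u_t+g\cdot v_t$, so that $y_t=O(1)$. Written out,

$$y_t=u_t+u_{t-1}+\sum_{d=3}^D(a_d+\theta b_d+\theta g_d)\,u_{t+1-d}.$$

Apply proposition 1(i) at time $t+1$. In its first case, $y_t=a\cdot v_{t+1}+O(\theta)\ge1/2$ and $u_{t+1}=0$. In its second case $u_t=u_{t-1}=0$, so

$$y_t=(a+\theta b+\theta g)\cdot v_{t+1}=\theta(u_{t+1}+g\cdot v_{t+1}).$$

Thus for all $t\ge0$,

$$
\big[\,y_t\ge\tfrac12\ \text{ and }\ y_{t+1}=g\cdot v_{t+1}\big]\qquad\text{or}\qquad y_t=\theta y_{t+1}. \tag{4}
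$$

Let $A$ be the matrix that maps $(w_1,\dots,w_D)$ to $(-g\cdot w,w_1,\dots,w_{D-1})$. Then $A=O(1)$ and

$$v_{t+1}=Av_t+y_t\delta_1. \tag{5}$$

*Step 2: the encoding of a window.* The matrix $S_1=gg^\top+\sum_{d\ge2}\delta_d\delta_d^\top$ tends to a positive definite limit as $\rho\to0$. Fix an integer $R$ such that $R\ge1+\sqrt{D\|S_1\|_2}$ for all $\rho\le1$, where $\|\cdot\|_2$ is the spectral norm. With $o=(0,1,\dots,1)^\top$, put

$$S_0=S_1+8DR^2oo^\top .$$

Note that $S_0\delta_1=g$.

We look for $H=S_0+\theta U$, with $U$ strictly upper triangular, such that

$$U-U^\top=HA-(HA)^\top.$$

The entries above the diagonal give a square rational linear system for $U$, with matrix $I+O(\theta)$ and bounded right-hand side. For small $\rho$ it has a rational solution $U=O(1)$. Then $H^\top+\theta HA$ is symmetric, and the first column of $U$ is zero. We have therefore obtained $H$ and a rational symmetric matrix $S$ with

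$$
H\delta_1=g,\qquad H^\top+\theta HA=(1+\rho^2+\rho^4)S,\qquad S=S_0+O(\rho^2). \tag{6}
$$

For small $\rho$, the matrix

$$\tfrac12(S-8DR^2oo^\top)=\tfrac12S_1+O(\rho^2)$$

is positive definite and has spectral norm at most $\|S_1\|_2$. By symmetric Gaussian elimination it is a sum of $D$ terms $\beta ww^\top$, with $\beta>0$ and $w$ rational. Each $\beta$ is a sum of four rational squares by Lagrange's theorem. So the matrix equals $\sum_{i=1}^{4D}w_iw_i^\top$, where the $w_i$ are rational and have Euclidean length at most $\sqrt{\|S_1\|_2}$.

Let $X$ be the $8D\times D$ matrix with rows $(Ro\pm w_i)^\top$, and let $Y=XS^{-1}$. Then

$$X^\top X=S,\qquad Y^\top X=I,\qquad YS=X,\qquad X,Y=O(1).$$

If $v_t\ne0$, then $o\cdot v_t\ge1$ by proposition 1(ii), while $|w_i\cdot v_t|\le R-1$. Hence

$$\text{every entry of $Xv_t$ is at least $1$ when $v_t\ne0$.} \tag{7}$$

*Step 3: the matrix.* Let $J=24D+1$. Divide the coordinates into blocks $0,1,2$ of size $8D$ and a block $3$ of size one, and define

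$$e(v,y)=(Xv,\ \rho Xv,\ \rho^2Xv,\ \rho^3y).$$

Put

$$F_{01}=\theta HA-\rho^4S,\qquad F_{12}=\theta(H-S)A,\qquad F_{02}=\rho^4S-F_{12}.$$

By these definitions and (6),

$$
F_{01}+F_{02}=\theta SA,\qquad F_{01}^\top=(1+\rho^2)S-H,\qquad F_{02}^\top+F_{12}^\top=\rho^4S. \tag{8}
$$

Let $C$ be the symmetric matrix whose diagonal blocks are zero and whose upper blocks are

$$
C^{il}=\rho^{-i-l}\,YF_{il}Y^\top\quad(0\le i<l\le2),
$$
$$
C^{03}=\rho^3YS\delta_1,\qquad C^{13}=\rho^2Y(H-S)\delta_1,\qquad C^{23}=0.
$$

Since $F_{01},F_{02}=O(\rho^4)$ and $F_{12}=O(\rho^6)$, we have $\|C\|=O(\rho^2)$.

Start from $e(v,y)$, put $\bar v=Av+y\delta_1$, and relax blocks $0,1,2$ in this order. The order inside a block is immaterial because the diagonal blocks vanish. By (8), the new values of the three blocks are

$$
\begin{aligned}
Y\big[(F_{01}+F_{02})v+\theta S\delta_1y\big]&=\theta X\bar v,\\
\rho^{-1}Y\big[\theta F_{01}^\top\bar v+F_{12}v+\theta(H-S)\delta_1y\big]
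=\theta\rho^{-1}Y\big[F_{01}^\top+H-S\big]\bar v&=\theta\rho X\bar v,\\
\theta\rho^{-2}Y\big[F_{02}^\top+F_{12}^\top\big]\bar v&=\theta\rho^2X\bar v.
\end{aligned} \tag{9}
$$

If the last coordinate is then relaxed, by (6) it becomes

$$
\theta\rho^3\big[S\delta_1+(H-S)\delta_1\big]\cdot\bar v=\theta\rho^3\,g\cdot\bar v. \tag{10}
$$

*Step 4: the greedy order.* Suppose $v_t\ne0$. We claim that greedy relaxation leads from $e(v_t,y_t)$ to $\theta e(v_{t+1},y_{t+1})$. Here $\bar v=v_{t+1}$ by (5).

Assume that, for some $i\le2$, exactly the blocks before $i$ and a proper subset of block $i$ have been relaxed, in that order and each coordinate once. Let $\mathcal I$ be the rest of block $i$. By (7), the coordinates in $\mathcal I$ are at least $\rho^i$, and they are $O(\rho^i)$. By (9) and the definition of $e(v,y)$, all other coordinates are $O(\rho^{i+1})$. The residual differs from the current vector by $O(\rho^{i+2})$.

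For small $\rho$, the greedy rule must therefore choose a coordinate of $\mathcal I$. The same set $\mathcal I$ shows that the current vector is $\eta$-separated. By induction, the first $J-1$ steps lead to

$$(\theta Xv_{t+1},\ \theta\rho Xv_{t+1},\ \theta\rho^2Xv_{t+1},\ \rho^3y_t).$$

In the second case of (4), this vector is already $\theta e(v_{t+1},y_{t+1})$. In the first case, its last coordinate is at least $\rho^3/2$ and all the others are $O(\rho^6)$. The vector is then $\eta$-separated and the greedy rule relaxes the last coordinate. By (10) and (4), the result is again $\theta e(v_{t+1},y_{t+1})$. This proves the claim. The round takes $J-1$ or $J$ steps according to the case in (4), whatever the ties.

Greedy relaxation commutes with multiplication by a positive scalar. So the run from $e(v_0,y_0)$ passes through the vectors $\theta^te(v_t,y_t)$, and it does not stop inside a round. If $v_t\neq0$, then $e(v_t,y_t)\neq0$. If $v_t=0$, then $u_t=0$ by proposition 1(i), so $y_t=0$ and $e(v_t,y_t)=0$. Together with proposition 1(iii), this gives (a) and (b).

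The norms of the iterates sum to $O(\sum_t\theta^t)=O(1)$, uniformly in $N$. Multiplying the initial vector by a fixed small positive rational gives (c). By proposition 1(iv), the initial vector has the form $e'+2^{-N}e''$. □

## 5 Undecidability of the Cancelling Cycles Method

We now represent each coordinate by a cycle, and each entry of $C$ by an overlap of two cycles. The resulting network has many other cycles, and we must show that CCM never selects them.

**Theorem 2** *Let $\mathcal N$ be a recursively enumerable set of positive integers. There is an acyclic network $G$ with two nodes $s,s'$ and the following property. Give every arc the cost $f_j(\xi_j)=\xi_j^2$, and let each of $K\ge1$ commodities send one unit from $s$ to $s'$. Then there are rational vectors $x',x''$ such that, for every $N\geq 1$, the vector $x'+2^{-N}x''$ is a feasible flow and CCM stops from it if and only if $N\in\mathcal N$.*

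*All commodity flows remain strictly positive on all arcs. The length of the run depends neither on the order of the commodities nor on how ties are broken. The same holds if rule (1) is replaced by an exact line search.*

**Proof.** Take $J$ from theorem 1, then put $\eta=1/(6J^2)$ and take the corresponding $C,e',e''$. Let $L\ge6J$ be a multiple of $2J$ such that $LC$ is an integer matrix.

*The cycles.* For each pair $i<l$ with $C_{il}\ne0$, create an undirected path of $L|C_{il}|$ edges, called the *segment* of $i$ and $l$. Distinct segments have no node in common.

For each $i$, join the segments of $i$ into a cycle $\gamma_i$ by new paths with new interior nodes, called the *links* of $i$. Do this so that $\gamma_i$ and $\gamma_l$ traverse their segment in the same direction if $C_{il}<0$, and in opposite directions if $C_{il}>0$. If $i$ has no segment, $\gamma_i$ consists of one closed link.

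There are fewer than $J$ segments of $i$, and together they have at most $\eta L\le L/2$ edges. We can therefore give $\gamma_i$ exactly $L$ edges while giving every link at least $L/(2J)$ edges. Call the resulting graph $G_0$. For any orientation of its edges,

$$\Gamma(\gamma_i)\cdot\Gamma(\gamma_l)=L\,(I-C)_{il}. \tag{11}$$

*The origin and the destination.* Give the nodes $p$ of $G_0$ distinct rational potentials $\pi_p\in(0,1)$. Orient each edge towards the lower potential, and let it carry a flow equal to the potential difference. Let $\beta_p$ be the net outflow at $p$.

Add a node $s$ of potential $1$ and a node $s'$ of potential $0$. We connect them to $G_0$ by internally disjoint *access paths*, choosing integers $q_p\geq1$ and $L_p\ge L$ as follows.

- If $\beta_p>0$, add $q_p$ paths of $L_p$ arcs from $s$ to $p$, where $q_p(1-\pi_p)/L_p=\beta_p$.
- If $\beta_p<0$, add $q_p$ paths of $L_p$ arcs from $p$ to $s'$, where $q_p\pi_p/L_p=-\beta_p$.

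Interpolate the potentials linearly along these paths. The resulting network $G$ is acyclic, and the potential differences form a strictly positive flow from $s$ to $s'$. Scale it to a unit flow $\zeta$. Since $\zeta$ is a vector of potential differences,

$$\zeta\cdot\Gamma(\gamma)=0\quad\text{for every cycle $\gamma$ of $G$.} \tag{12}$$

*The minimum mean cycles.* For $e\in\mathbb R^J$ put $w(e)=\sum_ie_i\Gamma(\gamma_i)$. Let $\alpha=\frac15\min_j\zeta_j$. Consider a strictly positive multicommodity flow $x$ with total flow

$$\xi=K\zeta+\alpha\,w(e). \tag{13}$$

Every cycle is feasible for every commodity. By (12), $c(x,\gamma)=2\alpha\,w(e)\cdot\Gamma(\gamma)$. If $e=0$, CCM stops. In general, by (11), the mean cost of $\gamma_i$ is $2\alpha r_i$, where $r=e-Ce$. Moreover $\|r\|\ge(1-\eta)\|e\|$.

Let $e\neq0$ be $\eta$-separated, with set $\mathcal I$. The cycles $\gamma_i$ with $i\in\mathcal I$ are node-disjoint. Deleting the arcs of the access paths and of the links of all indices outside $\mathcal I$ leaves only these cycles and some isolated segments. So every other cycle $\gamma$ of $G$ contains an entire access path or an entire link of an index outside $\mathcal I$. It thus has at least $L/(2J)$ arcs with $|w_j(e)|\le\eta\|e\|$.

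The arcs with $|w_j(e)|>\eta\|e\|$ lie in $G_0$, so there are at most $JL$ of them. Each lies on at most two of the $\gamma_i$, at most one of which has its index in $\mathcal I$. Hence $|w_j(e)|\le(1+\eta)\|e\|$ on these arcs. It follows that

$$
\frac{|w(e)\cdot\Gamma(\gamma)|}{|\gamma|}
\le\Big(\eta+\frac{JL}{JL+L/(2J)}\Big)\|e\|
=\Big(1+\eta-\frac1{2J^2+1}\Big)\|e\|
<(1-\eta)\|e\|\le\|r\|.
$$

Therefore $\lambda_k(x)=2\alpha\|r\|>0$ for all $k$. The minimum mean cycles are exactly the $\gamma_i$ with $|r_i|=\|r\|$, traversed in the direction of negative cost.

Rule (1) gives $\varepsilon_j=\alpha|r_i|$ on every arc of such a cycle. A step of this length preserves (13) and replaces $e_i$ by $e_i-r_i=(Ce)_i$. This is a step of greedy relaxation. It brings the cost of $\gamma_i$ to zero, so it is also an exact line search.

*The run.* Start from

$$x_k=\zeta+\frac{\alpha}{K}\,w(e'+2^{-N}e''),\qquad k=1,\dots,K.$$

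By theorem 1(c), we have initially $|x_{kj}-\zeta_j|\le2\alpha$. A greedy step from $e$ has length $\alpha\|r\|\le2\alpha\|e\|$, so the lengths of all the steps sum to at most $2\alpha$. By induction on the steps, every $x_{kj}$ stays at least $\zeta_j-4\alpha>0$, and no step is shortened by the constraint $x_k\ge0$. By theorem 1(b), the analysis above applies at every step. So CCM follows a run of greedy relaxation, and theorem 1(a) completes the proof. □

**Corollary 1** *There is a fixed acyclic network with costs $\xi^2$ on which, for each $K\ge1$, it is undecidable whether CCM stops from a given rational feasible flow. No computable function of the encoding length of that flow bounds the number of steps of the runs that stop.*

**Proof.** Apply theorem 2 to a set $\mathcal N$ that is recursively enumerable but not recursive. The steps of CCM on this network are rational computations. Given a computable bound, we could decide whether $N\in\mathcal N$ by carrying out that many steps. □

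**Remark 1** Choose $L$ to be a perfect square. By (11), the vectors $\Gamma(\gamma_i)/\sqrt L$ are then rational unit vectors with Gram matrix $I-C$. Matching pursuit [11] on their span is greedy relaxation. So exact termination of matching pursuit is also undecidable, for a fixed dictionary that is linearly independent and as close to orthonormal as we wish.

## 6 The Role of the Cost Functions

The runs of theorem 2 can end with an arbitrarily small step. This is possible because all arcs have the same curvature, so that rule (1) removes the whole cost of a cycle. For other common costs it is impossible.

**Proposition 2** *Fix an instance, with any number of commodities, in which either*

*(a) $f_j(\xi_j)=h_j\xi_j^2+d_j\xi_j$ with $h_j>0$, and $h_j$ is not constant on any cycle; or*

*(b) every $f_j$ is Kleinrock's delay function $\xi_j/(c_j-\xi_j)$, with $\xi_j<c_j$.*

*Then there is a number $\lambda_{\min}>0$, independent of the initial flow, such that the last step of every stopping run of CCM with rule (1) cancels a cycle of mean cost at most $-\lambda_{\min}$.*

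**Proof.** A stopping run ends at an optimal flow. By strict convexity, all optimal flows have the same total flow $\xi^*$. Let $c^*(\gamma)$ be the cost of a cycle $\gamma$ at $\xi^*$.

Suppose that the last step sends $\varepsilon>0$ around a cycle $\gamma$ of mean cost $-\lambda$. For $j\in\gamma$ put

$$\phi_j(\varepsilon)=\big|f'_j(\xi_j^*)-f'_j(\xi^*_j-\varepsilon\Gamma_j(\gamma))\big|.$$

By (1) we have $0\le\phi_j(\varepsilon)\le\lambda$, and hence

$$c^*(\gamma)=-|\gamma|\lambda+\sum_{j\in\gamma}\phi_j(\varepsilon)\le0 .$$

If $c^*(\gamma)<0$, then $\lambda\ge-c^*(\gamma)/|\gamma|>0$.

If $c^*(\gamma)=0$, then $\phi_j(\varepsilon)=\lambda$ for all $j\in\gamma$. In case (a) this is impossible, since $\phi_j(\varepsilon)=2h_j\varepsilon$. In case (b) the marginal costs are positive, so $\gamma$ has a forward arc $j$ and a backward arc $j'$. The marginal costs are also strictly convex, so $\phi_j$ is strictly concave and $\phi_{j'}$ is strictly convex. Both vanish at $0$, and they therefore agree at no more than one positive point. Thus $\gamma$ determines $\varepsilon$ and $\lambda$.

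Since $G$ has finitely many cycles, the result follows. □

### Discussion

For $K=1$, Karzanov and McCormick [9] show that the absolute mean never increases and is halved within $O(mn)$ steps. Under either hypothesis of proposition 2, a stopping run from a nonoptimal flow $x^0$ therefore has

$$O\Big(mn\Big(1+\log\frac{\lambda_1(x^0)}{\lambda_{\min}}\Big)\Big)$$

steps. So for one commodity and rule (1), corollary 1 fails for Kleinrock's function and for quadratic costs with generic curvatures.

Ouorou and Mahey point to the loss of monotonicity of the absolute means as the obstacle to a complexity bound for several commodities. In the runs of theorem 2 the total flow is a run of the single commodity method, so all the absolute means coincide and decrease monotonically and geometrically. For the exact stopping test, removing that obstacle is therefore not enough.

## 7 Conclusion

On a fixed network with costs $\xi^2$, the initial flows from which CCM stops can encode any given recursively enumerable set. A complexity bound covering all the convex costs of [14] must therefore modify the method, for instance by a tolerance or a final rounding step. Restricting attention to the runs that stop does not suffice, even for one commodity.

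The construction needs exact arithmetic and a very large network. We do not know how small the network can be, or whether it can be planar. We also leave open whether termination is decidable for Kleinrock's function under an exact line search, to which proposition 2 does not apply.

## References

[1] I. Adler, C.H. Papadimitriou, A. Rubinstein, "On simplex pivoting rules and complexity theory", *Proc. IPCO*, 2014, pp. 13-24.

[2] L. Appeltant et al., "Information processing using a single dynamical node as complex system", *Nature Communications*, 2, 2011, article 468.

[3] V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou, J.N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems", *Theoretical Computer Science*, 255, 2001, pp. 687-696.

[4] V. Chatziafratis, T. Roughgarden, J.R. Wang, "On the computational power of online gradient descent", *Proc. COLT*, 2019.

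[5] K. Cornelissen, B. Manthey, "Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm", arXiv:1504.08251, 2015.

[6] Y. Disser, M. Skutella, "The simplex algorithm is NP-mighty", *Proc. SODA*, 2015; arXiv:1311.5935.

[7] J. Fearnley, R. Savani, "The complexity of the simplex method", *Proc. STOC*, 2015, pp. 201-208.

[8] A.V. Goldberg, R.E. Tarjan, "Finding minimum-cost circulations by canceling negative cycles", *JACM*, 36, 1989, pp. 873-886.

[9] A.V. Karzanov, S.T. McCormick, "Polynomial methods for separable convex optimization in unimodular linear spaces with applications", *SIAM J. on Computing*, 26, 1997, pp. 1245-1275.

[10] J.A. Kelner, L. Orecchia, A. Sidford, Z.A. Zhu, "A simple, combinatorial algorithm for solving SDD systems in nearly-linear time", *Proc. STOC*, 2013, pp. 911-920.

[11] S.G. Mallat, Z. Zhang, "Matching pursuits with time-frequency dictionaries", *IEEE Trans. on Signal Processing*, 41, 1993, pp. 3397-3415.

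[12] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[13] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection", *Proc. ICML*, 2015.

[14] A. Ouorou, P. Mahey, "A minimum mean cycle cancelling method for nonlinear multicommodity flow problems", *European Journal of Operational Research*, 121, 2000, pp. 532-548.

[15] T. Radzik, A.V. Goldberg, "Tight bounds on the number of minimum-mean cycle cancellations and related results", *Algorithmica*, 11, 1994, pp. 226-242.

[16] H.T. Siegelmann, E.D. Sontag, "On the computational power of neural nets", *J. of Computer and System Sciences*, 50, 1995, pp. 132-150.

[17] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", *SIAM J. on Computing*, 45, 2016, pp. 1729-1761.

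[18] U. Zwick, "The smallest networks on which the Ford-Fulkerson maximum flow procedure may fail to terminate", *Theoretical Computer Science*, 148, 1995, pp. 165-170.
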